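# Least $p$th trigonometric approximation with finite $p$: the exact range of norms in which it is near-best, and its worst-case minimax error

Claude

*Autonomous unpublished manuscript*

A least $p$th solution is often computed when the error of real interest is measured in another norm. We determine what this costs for real trigonometric polynomials of degree $n$, with uniform weight on the whole period and $1<p<\infty$. The least $p$th solution is within a factor of best in $L^q$, independent of the degree and of the function, if and only if $p/2<q<\infty$ and $q\geqslant p-1$. This is a non-linear form of M. Riesz's theorem on Fourier sums. In the minimax norm the worst factor has order $1+\min\{(\log n)^2/p^2,\ (\log n)/\sqrt p\}$, uniformly in $n$ and $p\geqslant2$. For each fixed $p>1$ it is asymptotic to $\kappa_p\log n$, where $\kappa_p$ is found explicitly. The minimax upper bounds carry over, within a factor of two, to sufficiently fine uniform grids.

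## 1. Introduction

Two ways of reaching a minimax solution through least $p$th problems are due to Pólya (1913) and to Charalambous and Bandler (1976). The first lets $p$ tend to infinity. The second holds $p$ fixed and moves a level against which the errors are measured. Both raise the question of how much a single finite value of $p$ already achieves. For $m$ unrelated errors, comparison of norms gives the minimax value within a factor $m^{1/p}$. In a design problem, however, the errors are samples of one response. The basic case, which includes linear-phase filters, is that of a trigonometric polynomial of degree $n$.

For $p=2$ the solution is a Fourier sum and the answer is classical. It is near-best in $L^q$, uniformly in $n$, for $1<q<\infty$ (Riesz 1928). In the minimax norm it loses a factor asymptotic to $(4/\pi^2)\log n$ (Fejér 1910).

For $p\neq2$ the solution depends non-linearly on the data. The closest published results known to us are the following. Jackson (1921, 1933) bounded the loss in the minimax norm by $O(n^{1/p})$, and this is the estimate given in the survey of Gorbachev (2026, § 6.2). Brown and Lucier (1994) showed that best $L^1$ polynomials of a fixed degree are near-best in $L^q$ for $q<1$. Nakatsukasa and Townsend (2021) studied the localization of $L^1$ errors. Shapiro (1973) studied the smoothness of nearest elements in translation invariant subspaces. Ferguson (2019) proved, for certain pairs $p,q$, that the best analytic approximation in $L^p$ inherits membership of $L^q$.

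In this paper we find all pairs $p,q$, with $1<p<\infty$, for which the loss is bounded independently of $n$. For the minimax norm we find its order jointly in $n$ and $p\geqslant2$, and its leading constant for every fixed $p>1$.

## 2. The problem

Let $T_n$, $n\geqslant1$, be the space of real trigonometric polynomials of degree at most $n$. For $0<q\leqslant\infty$ let $\|\cdot\|_q$ be the norm, or quasi-norm, of $L^q(dx/2\pi)$ on a period. Let $Bf$ be the unique $g\in T_n$ minimizing $\|g-f\|_p$. With $\psi(s)\triangleq|s|^{p-1}\operatorname{sgn}s$, a polynomial $g\in T_n$ equals $Bf$ if and only if

$$h\triangleq\psi(g-f)\ \text{ is orthogonal to }T_n \tag{1}$$

The problem is to estimate

$$R_n(p,q)\triangleq\sup_{f\notin T_n}\frac{\|f-Bf\|_q}{\min_{g\in T_n}\|f-g\|_q} \tag{2}$$

### 2.1. *Assumptions*

(*a*) The exponent satisfies $1<p<\infty$.

(*b*) The function $f$ is real, $2\pi$-periodic, bounded and measurable. Since $B$ is continuous on $L^p$, the suprema (2) and (3) are unchanged if $f$ is required to be continuous.

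### 2.2. *Definitions*

Put

$$\Lambda_n(p,q)\triangleq\sup_{f\neq0}\|Bf\|_q/\|f\|_q \tag{3}$$

The operator $B$ is homogeneous, and $B(f-g)=Bf-g$ for $g\in T_n$. Hence $R_n(p,q)=\sup\|f-Bf\|_q/\|f\|_q$, so $R_n$ is bounded in $n$ exactly when $\Lambda_n$ is. Moreover,

$$R_n(p,\infty)=1+\Lambda_n(p,\infty) \tag{4}$$

For the lower bound in (4), replace $f$ by $-\|f\|_\infty\operatorname{sgn}Bf$ on a very short interval about a maximum point of $|Bf|$.

We write 'mean' for the average over a period, and set

$$\mu_p\triangleq\operatorname{mean}|\cos t|^p,\qquad \theta(a)\triangleq\min\{a^{-1/2},\ \sqrt p/a\},\qquad L\triangleq\log n$$

Note that $\mu_p\leqslant p^{-1/2}$, because $\cos t\leqslant e^{-t^2/2}$ for $|t|\leqslant\pi/2$. A function $\phi$ is *antiperiodic* if $\phi(t+\pi)=-\phi(t)$. It then has only odd harmonics.

Let $\zeta=e^{ix}$. For $z=e^{-y+ix_0}$, $y>0$, define

$$P_z(x)\triangleq\frac{1-|z|^2}{|\zeta-z|^2},\quad \langle v\rangle\triangleq\operatorname{mean}(vP_z),\quad N(v)\triangleq\langle|v|^p\rangle^{1/p},\quad \rho\triangleq e^{-ny}$$

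Under the probability $\langle\cdot\rangle$, the angle $nx$ modulo $2\pi$ has a Poisson density of radius $\rho$. When $ny\geqslant1$ this density is $1+O(\rho)$ and lies between $1/3$ and $3$.

The letters $c$ and $C$ denote positive constants which may change from line to line.

## 3. The new results

### 3.1. *Finite values of $q$*

*Theorem* 3.1

Let $1<p<\infty$ and $0<q\leqslant\infty$. Then $\sup_nR_n(p,q)<\infty$ if and only if

$$p/2<q<\infty\quad\text{and}\quad q\geqslant p-1 \tag{5}$$

### 3.2. *The minimax norm*

*Theorem* 3.2

There are absolute constants $c,C$ such that, for all $n\geqslant1$ and $2\leqslant p<\infty$,

$$c\ \leqslant\ \frac{R_n(p,\infty)}{1+\min\{(\log n)^2/p^2,\ (\log n)/\sqrt p\}}\ \leqslant\ C \tag{6}$$

The upper bound holds for all $p>1$.

*Theorem* 3.3

For fixed $1<p<\infty$,

$$\lim_{n\to\infty}\frac{R_n(p,\infty)}{\log n}=\kappa_p\triangleq\frac{4}{\pi^2p\,\mu_p} \tag{7}$$

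### 3.3. *Comments*

By Theorem 3.1, one least $p$th solution is near-best for every later stage $q<\infty$ of the Pólya algorithm, with a factor depending only on $p$ and $q$. The range (5) also extends well below $p$. For $1<p<2$ it contains $q=1$. Thus every such $p$ solves the $L^1$ problem within a factor independent of the degree, although least squares does not.

By Theorem 3.2, exponents $p_n\geqslant2$ guarantee a bounded multiple of the minimax error if and only if $\log n=O(p_n)$. For $p=2$, (7) is Fejér's constant. As $p\to1$ it tends to $2/\pi$, the constant of equally spaced interpolation.

The proofs compare $Bf$ near each point with a sinusoid of frequency $n$. The $p$th power of its amplitude turns out to be nearly an analytic function. Two of the underlying ideas are old. Comparison with solutions of a homogeneous problem is familiar from the theory of the $p$-Laplacian (Iwaniec 1983). Multiplying primal and dual extremals is familiar from Hardy spaces (Duren 1970, Chap. 8). The upper bounds are proved in §§ 3.4–3.6, and the examples of § 3.7 supply the lower bounds.

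### 3.4. *The local sinusoid*

*Lemma* 3.1

With $s=\max(2,p)$,

$$N(v_1-v_2)^s\leqslant C_p\,(N(v_1)+N(v_2))^{s-p}\,\langle(v_1-v_2)(\psi(v_1)-\psi(v_2))\rangle$$

This is standard. It follows from $(a-b)(\psi(a)-\psi(b))\geqslant c_p(a-b)^2(|a|+|b|)^{p-2}$, together with Hölder's inequality when $p<2$.

*Lemma* 3.2

Let $g\in T_n$, and let $h$ be real, bounded and orthogonal to $T_n$. For each $z$ there is a sinusoid $g_z=A\cos t$, with $t=nx-\alpha$ and $A\geqslant0$, such that $u\triangleq g-g_z$ satisfies

$$\langle uh\rangle=0,\qquad \langle u\,\phi(t)\rangle=0\quad\text{for all bounded antiperiodic }\phi \tag{8}$$

For $ny\geqslant1$ we also have, with $C$ absolute,

$$N(g_z)\leqslant N(g),\qquad N(g_z)\leqslant A\leqslant CN(g_z),\qquad |u(x_0)|\leqslant ny\langle|u|\rangle \tag{9}$$

*Proof*

Write $g=\zeta^{-n}Q(\zeta)$, where $Q$ is a polynomial of degree at most $2n$. Since $|z|<1$, there is a unique complex $\gamma$ with $\gamma+\bar\gamma z^{2n}=Q(z)$. Put $g_z=\gamma\zeta^{-n}+\bar\gamma\zeta^n$, so that $2\gamma=Ae^{i\alpha}$.

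The polynomial $\zeta^nu$ vanishes at $z$. As $u$ is real, it vanishes at $1/\bar z$ too. It is therefore divisible by $(\zeta-z)(1-\bar z\zeta)$, which equals $\zeta|\zeta-z|^2$ on the circle. Hence $uP_z\in T_{n-1}$, and (8) follows.

By (8), $N(g_z)^p=\langle g\,\psi(g_z)\rangle$, and Hölder's inequality gives the first part of (9). The second follows from the bounds on the density of $t$. For the third, use $|uP_z|\leqslant(2n-1)\operatorname{mean}|uP_z|$ and $P_z(x_0)=\coth(y/2)\geqslant2/y$.

*Lemma* 3.3

In the same setting put $\Gamma\triangleq A\langle he^{-it}\rangle$. There is a function $G$, analytic in the unit disc, with $G(0)=0$ and

$$\operatorname{Re}G(z)=\operatorname{Re}\Gamma=\langle gh\rangle \tag{10}$$

When $ny\geqslant1$ it satisfies $|G(z)-\Gamma|\leqslant3\rho^2|\Gamma|$.

*Proof*

Write $h=\zeta^nb+\overline{\zeta^nb}$, where $b(\zeta)=\sum_{k\geqslant1}\hat h(n+k)\zeta^k$, and let $G=2Qb$. With $b$ evaluated at $z$,

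$$G(z)=2\gamma b+2\bar\gamma z^{2n}b,\qquad \Gamma=2\gamma b+2\gamma\,\overline{z^{2n}b}$$

The difference is imaginary and has modulus at most $4\rho^2|\gamma b|$, while $|\Gamma|\geqslant2(1-\rho^2)|\gamma b|$. Finally, $\operatorname{Re}\Gamma=\langle g_zh\rangle=\langle gh\rangle$ by (8).

In §§ 3.5 and 3.6 these lemmas are applied to $g=Bf$ and $h=\psi(g-f)$.

### 3.5. *Proof of sufficiency in Theorem* 3.1

The next lemma is a quantitative form of the fact that positive functions in $H^{1/2}$ are constant (Neuwirth and Newman 1967). The proof uses the subharmonic method of Pichorides (1972).

*Lemma* 3.4

Let $1/2<\nu<\infty$, and let $G$ be analytic on a closed disc and zero at its centre. On the boundary circle,

$$\|G\|_\nu\leqslant C_\nu\|\operatorname{dist}(G,[0,\infty))\|_\nu$$

*Proof*

For $\nu>1$ this follows from Riesz's inequality $\|G\|_\nu\leqslant C_\nu\|\operatorname{Im}G\|_\nu$.

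For $\nu\leqslant1$ let $V(w)=|w|^\nu\cos\nu(\pi-|\arg w|)$, with $|\arg w|\leqslant\pi$. This function is harmonic off $[0,\infty)$. It is subharmonic everywhere, since $\sin\nu\pi\geqslant0$. It is negative on the positive axis, since $\cos\nu\pi<0$. By homogeneity,

$$V(w)\leqslant-c|w|^\nu+C\operatorname{dist}(w,[0,\infty))^\nu$$

Now use $0=V(0)\leqslant\operatorname{mean}V(G)$.

Assume (5) and put $\nu=q/p$. In this subsection constants may depend on $p$ and $q$, but not on $n$ or $f$. Divide the period into $n$ equal cells. On each cell let $g^\sharp$ be the maximum of $|g|$, and let $(f^\sharp)^{p-1}$ be the average of $|f|^{p-1}$.

Since $q\geqslant p-1$, we have $\|f^\sharp\|_q\leqslant\|f\|_q$. We also have the Plancherel–Pólya inequality $\|g^\sharp\|_q\leqslant C\|g\|_q$, valid for every $q>0$. It follows by averaging the subharmonic function $|g|^q$ over discs of radius $1/n$ and using $\|g(\cdot+iy)\|_q\leqslant e^{n|y|}\|g\|_q$.

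Take $y=K/n$, where $K\geqslant1$ is to be chosen. Since $|P_z'/P_z|\leqslant1/y$, the kernel varies by at most an absolute factor on each cell. The mass it gives to a cell at cyclic distance $j$ from that of $x_0$ is at most $C_K/(1+j^2)$. Convolution with this sequence is bounded on $\ell^\nu$, because $\sum_j(1+j^2)^{-\min(\nu,1)}<\infty$. Regarding $N(g^\sharp)$ and $N(f^\sharp)$ as functions of $x_0$, we obtain

$$\|N(g^\sharp)\|_q\leqslant C_K\|g\|_q,\qquad \|N(f^\sharp)\|_q\leqslant C_K\|f\|_q \tag{11}$$

*Lemma* 3.5

For each $\epsilon>0$ there is $C_{\epsilon,K}$ such that, with $Z\triangleq\epsilon N(g^\sharp)^p+C_{\epsilon,K}N(f^\sharp)^p$,

$$|G(z)-\mu_pA^p|\leqslant Ce^{-K}A^p+Z,\qquad |g(x_0)|^p\leqslant2^pA^p+Z \tag{12}$$

Here $C$ is independent of $K$ and $\epsilon$.

*Proof*

By homogeneity assume $N(g^\sharp)=1$. Then $A\leqslant C$ by (9). Suppose first that $N(f^\sharp)\leqslant\delta$, and let $o(1)$ denote quantities which tend to zero with $\delta$ at a rate depending only on $p$.

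Continuity and homogeneity of $\psi$ give, for every $\eta>0$,

$$|\psi(a-b)-\psi(a)|\leqslant\eta|a|^{p-1}+C_\eta|b|^{p-1} \tag{13}$$

Working cell by cell and then using Hölder's inequality,

$$\langle(1+g^\sharp)|f|^{p-1}\rangle\leqslant C\langle(1+g^\sharp)(f^\sharp)^{p-1}\rangle\leqslant C\delta^{p-1}$$

Therefore $\langle(1+|g|)\,|h-\psi(g)|\rangle=o(1)$. Since $|u|\leqslant C(1+|g|)$, (8) yields

$$\langle u(\psi(g)-\psi(g_z))\rangle=\langle u(\psi(g)-h)\rangle=o(1)$$

By Lemma 3.1, $N(u)=o(1)$. A second use of (13) gives $\langle|h-\psi(g_z)|\rangle=o(1)$. Hence

$$\Gamma=A^p\langle\psi(\cos t)e^{-it}\rangle+o(1)=A^p(\mu_p+O(e^{-K}))+o(1)$$

By Lemma 3.3 the same holds for $G(z)$. By (9), $|g(x_0)|\leqslant A+K\,o(1)$. This proves (12) when $\delta=\delta(\epsilon,K)$ is small enough.

Suppose now that $N(f^\sharp)>\delta$. We have $|G(z)|\leqslant CA\langle|h|\rangle\leqslant C(1+N(f^\sharp))^{p-1}$ and $|g(x_0)|\leqslant CK$. So (12) holds if $C_{\epsilon,K}$ is large enough.

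*Completion of the proof*

For large $K$, (12) gives

$$A^p\leqslant C(|G|+Z),\qquad \operatorname{dist}(G,[0,\infty))\leqslant Ce^{-K}|G|+CZ$$

Apply Lemma 3.4 on $|z|=e^{-K/n}$, and fix $K$ so large that the term $Ce^{-K}|G|$ can be absorbed. Then $\|G\|_\nu\leqslant C\|Z\|_\nu$. By (12) and (11),

$$\|g\|_q^p\leqslant C\|Z\|_\nu\leqslant C_K\,\epsilon\|g\|_q^p+C_{\epsilon,K}\|f\|_q^p$$

Choosing $\epsilon$ small gives $\|Bf\|_q\leqslant C\|f\|_q$.

### 3.6. *Proofs of the upper bounds in Theorems* 3.2 *and* 3.3

Let $\|f\|_\infty\leqslant1$ and $ny\geqslant1$. Constants are absolute until stated otherwise. Put

$$X=N(g-f),\qquad Y=N(g_z),\qquad d=u-f,\qquad \Delta=h-\psi(g_z)$$

Thus $\Delta=\psi(g_z+d)-\psi(g_z)$ has the sign of $d$. By (8),

$$\langle|d\Delta|\rangle=-\langle f\Delta\rangle\leqslant\langle|\Delta|\rangle \tag{14}$$

Let $D_M=\psi(g_z+M)-\psi(g_z-M)$, so that $|\Delta|\leqslant D_M$ wherever $|d|\leqslant M$. The variable $g_z$ has density at most $C/A$ on $[-A/2,A/2]$. Integration gives

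$$\langle D_M\,\mathbf 1_{|\cos t|<\eta}\rangle\leqslant CM(\eta A+M)^{p-1}/A,\qquad 0<\eta\leqslant\tfrac12 \tag{15}$$

*Lemma* 3.6

(*a*) $|X-Y|\leqslant1$, $\ |\operatorname{Re}G-X^p|\leqslant X^{p-1}$ and $|G|\leqslant C(X+1)^p$.

(*b*) If $X\geqslant\max(p,10)$, then $\langle|\Delta|\rangle\leqslant CpX^{p-2}$.

(*c*) If $X\geqslant2$, then $|\arg G|\leqslant C(\theta(X)+\sqrt\rho)$.

*Proof*

(*a*) By (9), $Y\leqslant N(g)\leqslant X+1$. By (8), $X^p=\langle(g_z-f)h\rangle\leqslant(Y+1)X^{p-1}$. By (10), $\operatorname{Re}G=X^p+\langle fh\rangle$. Finally, $|\Gamma|\leqslant AX^{p-1}$.

(*b*) By (14), $\langle|\Delta|\rangle\leqslant\langle(2-|d|)|\Delta|\rangle\leqslant2\langle D_2\rangle$. If $p\geqslant2$, then

$$\langle D_2\rangle\leqslant4p\langle(|g_z|+2)^{p-2}\rangle\leqslant4p(X+3)^{p-2}\leqslant4e^3pX^{p-2}$$

If $p<2$, note that $A\geqslant X-1\geqslant9$. Where $|\cos t|\geqslant1/2$ we have $D_2\leqslant16A^{p-2}$, and (15) deals with the rest.

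(*c*) For some $\tau$,

$$|\Gamma|=\langle hA\cos(t-\tau)\rangle\leqslant(1+C\rho)X^{p-1}Y$$

By (*a*), $X^{p-1}Y\leqslant\operatorname{Re}\Gamma+2X^{p-1}$. For a second estimate, convexity and (8) give $(X^p-Y^p)/p\geqslant\langle\psi(g_z)d\rangle=-\langle\psi(g_z)f\rangle$. Young's inequality then gives

$$X^{p-1}Y\leqslant X^p+(Y^p-X^p)/p\leqslant\operatorname{Re}\Gamma-\langle f\Delta\rangle\leqslant\operatorname{Re}\Gamma+\langle|\Delta|\rangle$$

Use the second estimate with (*b*) when $X\geqslant\max(p,10)$, and the first otherwise. Since $\operatorname{Re}\Gamma\geqslant X^p/2$, we get

$$|\Gamma|/\operatorname{Re}\Gamma\leqslant1+C(\theta(X)^2+\rho)$$

This bounds $\operatorname{Im}\Gamma/\operatorname{Re}\Gamma$ as required, and Lemma 3.3 transfers the bound to $G$.

*Proof of the upper bound in Theorem* 3.2

Let $W=G+2$ and $a=|W|^{1/p}$. Since $gh\geqslant|g-f|^p-|g-f|^{p-1}\geqslant-1$, we have $\operatorname{Re}W\geqslant1$ throughout the disc. For $ny\geqslant1$, Lemma 3.6 shows that

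$$c(X+1)\leqslant a\leqslant C(X+1),\qquad |\arg W|\leqslant C(\theta(a)+\sqrt\rho)$$

Regard $W$ as a function of $x_0+iy$, and let $y\geqslant2/n$. Because $\operatorname{Re}W>0$, on the disc of radius $y/2$ about this point $|W|$ stays within a factor $3$ of its central value. The gradient estimate for the harmonic function $\arg W$, with the Cauchy–Riemann equations, gives

$$|\partial_y\log a|\leqslant\frac{C}{py}\,(\theta(a)+e^{-ny/4})$$

Put $J=\sqrt a+a/\sqrt p$. Then $J\theta(a)\leqslant2$, and so

$$|\partial_yJ|\leqslant\frac{C}{py}\,(1+Je^{-ny/4})$$

At $y=2$ we have $|W|\leqslant3$, since $W(0)=2$. The integral $\int_{2/n}^\infty e^{-ny/4}\,dy/y$ is an absolute constant. Gronwall's inequality therefore gives $J\leqslant C(1+L/p)$ at $y=2/n$. At this height (9) gives

$$|g(x_0)|\leqslant Ca\leqslant C\min\{(1+L/p)^2,\ \sqrt p\,(1+L/p)\}$$

The last minimum is comparable with the denominator in (6), as is seen by separating the cases $L\leqslant p$ and $L>p$. The bound follows from (4).

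For the rest of this subsection $p$ is fixed, and constants may depend on it.

*Lemma* 3.7

For each $\epsilon>0$ there is $A_0=A_0(p,\epsilon)$ such that $A\geqslant A_0$ implies

$$|\operatorname{Im}G|\leqslant(2/\pi+\epsilon)A^{p-1}+C\rho A^p \tag{16}$$

*Proof*

We have $\operatorname{Im}\Gamma=-A\langle h\sin t\rangle$ and $\langle\psi(g_z)\sin t\rangle=O(\rho A^{p-1})$. It remains to estimate $\langle\Delta\sin t\rangle$. For large $A$, (14) and Lemma 3.6 give $\langle|d\Delta|\rangle\leqslant CA^{p-2}$.

Fix $M$ large and $\eta$ small. Let $\phi(t)=\psi'(\cos t)\sin t$ where $|\cos t|\geqslant\eta$, and $\phi(t)=0$ elsewhere. We estimate the mean, under $\langle\cdot\rangle$, of $|A^{2-p}\Delta\sin t-\phi d|$ over three sets, as $A\to\infty$.

(i) Where $|d|\leqslant M$ and $|\cos t|\geqslant\eta$, this quantity tends to zero uniformly.

(ii) Where $|d|\leqslant M$ and $|\cos t|<\eta$, the contribution is at most $CM\eta^{p-1}$, by (15).

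(iii) Where $|d|>M$, we have $|\Delta|\leqslant|d\Delta|/M$. For large $A$, monotonicity of $\psi$ also gives $|\Delta|\geqslant\frac12MA^{p-2}|\phi|$, so that $|\phi d|\leqslant2A^{2-p}|d\Delta|/M$. The contribution is at most $C/M$.

The function $\phi$ is antiperiodic, so $\langle\phi d\rangle=-\langle\phi f\rangle$ by (8). The total variation of $\psi(\cos t)$ over a period is $4$, so $\operatorname{mean}|\phi|\leqslant2/\pi$. Therefore

$$A^{2-p}|\langle\Delta\sin t\rangle|\leqslant2/\pi+C\rho+C/M+CM\eta^{p-1}+o(1)$$

Choose $M$, then $\eta$, then $A_0$, and apply Lemma 3.3.

*Proof of the upper bound in Theorem* 3.3

By Lemma 3.6(*a*), $G$ is bounded where $A$ is bounded, and for large $A$

$$\mu_pA^p=(1+O(\rho+1/A))\operatorname{Re}G \tag{17}$$

Let $W=(G+C_0)/\mu_p$, with $C_0=C_0(p,\epsilon)$ large. Then $\operatorname{Re}W>0$, and (16) and (17) give, at all points with $ny\geqslant1$,

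$$|\operatorname{Im}W|\leqslant\frac{2/\pi+2\epsilon}{\mu_p}(\operatorname{Re}W)^{1-1/p}+C\rho\operatorname{Re}W$$

Put $F=W^{1/p}$. Integrating along a vertical segment gives $|\operatorname{Im}F|\leqslant p^{-1}|\operatorname{Im}W|(\operatorname{Re}W)^{1/p-1}$. Concavity of $\log\cos$ gives $(\operatorname{Re}W)^{1/p}\leqslant\operatorname{Re}F$. Hence

$$|\operatorname{Im}F|\leqslant\sigma+C\rho\operatorname{Re}F,\qquad \sigma\triangleq\frac{2/\pi+2\epsilon}{p\mu_p}$$

Let $n$ be large, and put $K=2\log L$, $r=e^{-K/n}$ and $\eta=Ce^{-K}=C/L^2$. On $|z|<r$ the function $F+\sigma/\eta$ lies in the sector $|\arg w|<\eta$. Its power with exponent $\pi/(2\eta)$ thus has positive real part, and is real at the origin. Since $(1+r)/(1-r)\leqslant n$, it follows that on $|z|=r^2$

$$\operatorname{Re}F\leqslant(F(0)+\sigma/\eta)\,n^{2\eta/\pi}-\sigma/\eta=(2\sigma/\pi)L+O(1)$$

By (17), $A\leqslant(2\sigma/\pi+o(1))L$ on this circle.

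Finally, (14) gives $\langle d\Delta\rangle\leqslant X^{p-1}+Y^{p-1}$. By Lemma 3.1, $N(u)\leqslant1+N(d)=O(L^{1-1/s})$. By (9), $|u(x_0)|\leqslant2KN(u)=o(L)$. Thus $\|g\|_\infty\leqslant(2\sigma/\pi+o(1))L$, uniformly in $f$. As $\epsilon\to0$, $2\sigma/\pi\to\kappa_p$.

### 3.7. *Examples*

Four problems show that the bounds cannot be improved. In the last three we construct $g\in T_n$ and $h$ orthogonal to $T_n$, and then set $f=g-\psi^{-1}(h)$. By (1), $Bf=g$.

Let $k_n\geqslant0$ be the Fejér kernel of degree $n$. It has mean one, and its mass outside $[-\delta,\delta]$ is at most $\pi/(n\delta)$.

*Lemma* 3.8

Let $H(s,\tau)$ be real, bounded, measurable, $2\pi$-periodic in $s$ and antiperiodic in $\tau$. Suppose that $\operatorname{mean}_\tau(He^{-i\tau})$ has no negative frequencies in $s$. Then

$$h(x)=\operatorname{mean}_s\,k_n(x-s)H(s,(n+1)x) \tag{18}$$

is orthogonal to $T_n$.

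*Proof*

The frequencies of $h$ are $j+l(n+1)$, with $|j|\leqslant n$ and $l$ odd. When $l=1$ only $j\geqslant0$ occurs, and when $l=-1$ only $j\leqslant0$. All of them exceed $n$ in modulus.

*Problem* 1: $q<p-1$

Let $f$ equal $\epsilon^{-1/(p-1)}$ on an interval of length $2\pi\epsilon$, and zero elsewhere. Then $\|f\|_q\to0$ as $\epsilon\to0$. If $Bf\to0$ as well, then $\operatorname{mean}\psi(Bf-f)\to-1$, contrary to (1). Hence $\Lambda_n(p,q)=\infty$.

*Problem* 2: $q\leqslant p/2$

Fix $0<r<1$, and let

$$F=-\zeta(1-r\zeta)^{-2/p},\qquad b=(1-r\zeta)^{-2(p-1)/p}$$

On the circle $|b|=|F|^{p-1}$. Also $1/(Fb)=|1-r\zeta|^2(r-\bar\zeta)/(1-r\bar\zeta)$, whence

$$\left|\frac{Fb}{|Fb|}-1\right|\leqslant\frac{2(1-r)}{|1-r\zeta|}$$

In (18) take $H=|b|\,\psi(\cos(\tau+\arg b))$, with $b$ evaluated at $e^{is}$. Its first harmonic is $\mu_pb$, so the lemma applies. Take $g=\operatorname{Re}[(k_n*F)\zeta^{-n-1}]$, which lies in $T_n$ because $F(0)=0$.

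As $n\to\infty$, with errors tending uniformly to zero,

$$g=|F|\cos((n+1)x-\arg F)+o(1),\qquad \psi^{-1}(h)=|F|\cos((n+1)x+\arg b)+o(1)$$

Therefore

$$\lim\|g\|_q^q=\mu_q\operatorname{mean}|1-r\zeta|^{-2q/p}$$

$$\limsup\|f\|_q^q\leqslant\operatorname{mean}\left[|1-r\zeta|^{-2q/p}\left(\frac{2(1-r)}{|1-r\zeta|}\right)^q\right]$$

Now let $r\to1$. If $q<p/2$, the first quantity is bounded away from zero and the second tends to zero. If $q=p/2$, the first tends to infinity and the second stays bounded. So $\Lambda_n(p,q)$ is unbounded in $n$.

The remaining problems concern $q=\infty$. Call a number $F=Ae^{i\chi}$, with $A>0$ and $|\chi|<\pi/2$, *admissible* if there is an antiperiodic profile $H_F$ such that

$$\psi(A\cos t-1)\leqslant H_F(t)\leqslant\psi(A\cos t+1),\qquad \operatorname{mean}(H_Fe^{-it})=\mu_pA^{p-1}e^{ip\chi} \tag{19}$$

If $F$ is admissible, so is $\lambda F$ for $0<\lambda\leqslant1$, with profile $\lambda^{p-1}H_F$.

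Write $H_F=\psi(A\cos t)+I(t)$. The increments $I$ allowed by the inequalities in (19) have first harmonics $\operatorname{mean}(Ie^{-it})$ filling a convex set $\mathcal K(A)$. This set contains $0$ and is symmetric about the real axis. Admissibility means that

$$\mu_pA^{p-1}(e^{ip\chi}-1)\in\mathcal K(A) \tag{20}$$

The profiles used below are, up to scaling, convex combinations of finitely many explicit functions. They can therefore be chosen to depend measurably on $F$.

*Lemma* 3.9

Let $F$ be analytic on the closed unit disc and real on $[0,1]$, with admissible values and measurably chosen profiles. Let $|F|\leqslant A_*$, where $A_*\geqslant1$, and let $0<\epsilon\leqslant1$. Suppose that $F$ varies by at most $\epsilon$ on arcs of the circle of length $\delta$, and that

$$\omega\triangleq\pi/(n\delta)\leqslant\min(1,p-1)\left(\frac{\epsilon}{8A_*}\right)^p$$

Then

$$\Lambda_n(p,\infty)\geqslant\frac{F(1)-F(0)-2\epsilon}{1+4\epsilon+F(0)} \tag{21}$$

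*Proof*

In (18) take $H(s,\tau)=H_F(\tau-\chi)$, with $F=F(e^{is})$. Its first harmonic is the analytic function $\mu_pF^{p-1}$. Put

$$g=\operatorname{Re}[(k_n*F-F(0))\zeta^{-n-1}]\in T_n,\qquad v=\operatorname{Re}[F(\zeta)\zeta^{-n-1}]$$

Then $|g-v|\leqslant F(0)+\epsilon+2\omega A_*\leqslant F(0)+2\epsilon$. By (19),

$$h\leqslant\psi(v+1+\epsilon)+2\omega(A_*+2)^{p-1}\leqslant\psi(v+1+2\epsilon)$$

For the last step, note that over an interval of length $\epsilon$ in $[-A_*-3,A_*+3]$ the function $\psi$ increases by at least $2(\epsilon/2)^{p-1}$ if $p\geqslant2$. If $p<2$ it increases by at least $(p-1)\epsilon(A_*+3)^{p-2}$.

In the same way $h\geqslant\psi(v-1-2\epsilon)$. Hence $|f|\leqslant1+4\epsilon+F(0)$. Since $v(0)=F(1)$, (21) follows.

*Problem* 3: *the lower bound in Theorem* 3.3

Fix $p$ and $0<\sigma<2/(\pi p\mu_p)$. Consider the four increments $\psi(A\cos t+j(t))-\psi(A\cos t)$, with $j=\pm\operatorname{sgn}\cos t$ and $j=\pm\operatorname{sgn}\sin t$. Divided by $A^{p-2}$, they converge in $L^1$ to $\psi'(\cos t)j(t)$ as $A\to\infty$. Near the zeros of $\cos t$ this is justified by (15), with $t$ uniformly distributed.

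The limiting first harmonics are $\pm(p-1)\mu_{p-1}$ and $\mp2i/\pi$, the vertices of a rhombus. If $|\operatorname{Im}F|\leqslant\sigma$, then

$$\mu_pA(e^{ip\chi}-1)=ip\mu_p\operatorname{Im}F+O(1/A)$$

For large $A$ this lies in a fixed compact subset of the interior of the rhombus. By (20), all points of a half-strip $\operatorname{Re}F\geqslant A_1$, $|\operatorname{Im}F|\leqslant\sigma$ are admissible. By scaling, so are all points of

$$\Omega=\{F:\ |\operatorname{Im}F|<\sigma,\ |\arg F|<\arctan(\sigma/A_1)\}$$

Let $0<\epsilon<1/2$, and let $\Phi$ map the disc conformally onto $\Omega$, with $\Phi(0)=\epsilon$ and $\Phi'(0)>0$. It is real and increasing on $[0,1)$. The hyperbolic metric of $\Omega$ is at most that of the open half-strip, which $\sinh(\pi(F-A_1)/2\sigma)$ maps onto a half-plane. Hence

$$\log\frac{1+r}{1-r}\leqslant\frac{\pi}{2\sigma}\Phi(r)+O(1)\qquad(r\to1)$$

Also $|\Phi'(z)|\leqslant C/(1-|z|)$, because $\operatorname{Im}\Phi$ is bounded.

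Take $F(z)=\Phi(rz)$, with $r=1-n^{-1+2\epsilon}$, and $\delta=n^{-1+\epsilon}$. Then $A_*=O(L)$, and $F$ varies by $O(n^{-\epsilon})$ on arcs of length $\delta$. Lemma 3.9 applies for large $n$ and gives

$$\liminf_{n\to\infty}\frac{\Lambda_n(p,\infty)}{\log n}\geqslant\frac{2\sigma}{\pi}\cdot\frac{1-2\epsilon}{1+5\epsilon}$$

Letting $\epsilon\to0$ and $\sigma\to2/(\pi p\mu_p)$ completes the proof of Theorem 3.3. Together with Problems 1 and 2, it also completes that of Theorem 3.1.

*Problem* 4: *the lower bound in Theorem* 3.2

Let $p\geqslant2$ and $A\geqslant1$. Constants are again absolute. Put $\lambda=\frac14\min(1,p/A)$. We claim that $\mathcal K(A)/(\mu_pA^{p-1})$ contains $\pm\lambda$ and $\pm ic\,\theta(A)$.

Since $(1+1/A)^{p-1}\geqslant1+\lambda$ and $(1-1/A)^{p-1}\leqslant1-\lambda$, every antiperiodic $I$ with $|I|\leqslant\lambda|\psi(A\cos t)|$ is allowed. The choice $I=\pm\lambda\psi(A\cos t)$ gives $\pm\lambda$.

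If $A\geqslant p$, the choice $I=\pm\lambda|\psi(A\cos t)|\operatorname{sgn}\sin t$ gives $\mp2i\lambda/(\pi p\mu_p)$. This has modulus at least $\sqrt p/(2\pi A)$.

If $A<p$, then $\lambda=1/4$. Let $t_0=A^{-1/2}$. On $[0,t_0]$,

$$\psi(A\cos t+1)-\psi(A\cos t)\geqslant(A+\tfrac12)^{p-1}-A^{p-1}\geqslant\tfrac14A^{p-1}$$

Since $\mu_p\leqslant t_0$, we may take $I=\mu_pA^{p-1}/(4t_0)$ on $[0,t_0]$ and $I=0$ on $(t_0,\pi)$, extended antiperiodically. This gives the point $(4\pi t_0)^{-1}\int_0^{t_0}e^{-it}dt$. Its real part lies in $[0,\lambda]$ and its imaginary part is at most $-ct_0$. Averaging with a point of $[-\lambda,0]$ and using symmetry proves the claim.

Since $\theta(A)^2\leqslant4\lambda$, the claim and (20) show that $F$ is admissible whenever $|F|\geqslant1$ and $p|\arg F|\leqslant c\,\theta(|F|)$, for a suitable small $c$.

Now let $r=1-n^{-1/4}$ and

$$S(z)=1+\frac{c_1}{p}\log\frac{2}{1-rz},\qquad F=\frac{2S^2}{1+S/\sqrt p}$$

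where $0<c_1\leqslant1$. On the closed disc $\operatorname{Re}S\geqslant1$ and $|\operatorname{Im}S|\leqslant\pi c_1/(2p)$. Consequently

$$|F|\geqslant1,\qquad \theta(|F|)\geqslant\frac1{2|S|},\qquad p|\arg F|\leqslant\frac{Cc_1}{|S|}$$

So all values of $F$ are admissible if $c_1$ is a small absolute constant.

Put $\ell=L/p$. We may take $A_*=C(1+\ell)^2$, and then $|F'|\leqslant3A_*n^{1/4}$. Since $n=e^{p\ell}$, the hypotheses of Lemma 3.9 hold with $\epsilon=1$ and $\delta=n^{-1/2}$ once $\ell$ exceeds an absolute constant. Furthermore,

$$F(0)\leqslant8,\qquad F(1)\geqslant c\min\{(1+\ell)^2,\ \sqrt p\,(1+\ell)\}$$

Together with the trivial bound $\Lambda_n\geqslant1$, (21) gives the lower bound in (6). For bounded $\ell$ the trivial bound alone suffices. This completes the proof of Theorem 3.2.

## 4. Example

Consider the design of a response $g\in T_n$ from a specification $f$ sampled at $x_j=2\pi j/m$, $j=1,\ldots,m$. Let $\check M$ be the discrete minimax error. For a level $\xi\geqslant0$ let $g$ minimize

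$$\sum_j\max\{|g(x_j)-f(x_j)|-\xi,\ 0\}^p \tag{22}$$

For $\xi=0$ this is the first step of both algorithms of Charalambous and Bandler (1976), applied to the $2m$ functions $\pm(g(x_j)-f(x_j))$. For $0<\xi<\check M$ it is a later step of their second algorithm. Write $\Lambda=\Lambda_n(p,\infty)$. We show that, if $m\geqslant2\pi n\Lambda$,

$$\max_j|g(x_j)-f(x_j)|\leqslant\check M+2\Lambda(\check M+\xi) \tag{23}$$

Subtracting a minimax solution, we may assume that $|f(x_j)|\leqslant\check M$. Let $v_j$ be the error $g(x_j)-f(x_j)$ moved towards zero by $\xi$, and set to zero if its modulus is less than $\xi$. Optimality in (22) means that $\sum_j\psi(v_j)\phi(x_j)=0$ for all $\phi\in T_n$.

Let $v$ equal $v_j$ on the interval of length $2\pi/m$ centred at $x_j$. A moving average maps $T_n$ into itself, so $\psi(v)$ is orthogonal to $T_n$. Thus $g=B(g-v)$. By Bernstein's inequality,

$$\|g\|_\infty\leqslant\Lambda\|g-v\|_\infty\leqslant\Lambda\left(\check M+\xi+\frac{\pi n}{m}\|g\|_\infty\right)$$

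and (23) follows.

By Theorem 3.2, a grid with $m\geqslant Cn(1+\log n)$ is fine enough for every $p>1$. On such a grid the first optimization alone is within a factor $1+2\Lambda$ of minimax. Table 1 gives the leading constant of $\Lambda$ for several values of $p$.

| Value of $p$ | $\to1$ | 2 | 4 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\kappa_p$ | 0·637 | 0·405 | 0·270 | 0·216 | 0·165 | 0·051 |

Table 1. Values of $\kappa_p$ from (7).

## 5. Conclusions

For unweighted trigonometric approximation, a least $p$th solution is near-best in $L^q$ uniformly in the degree precisely when $p/2<q<\infty$ and $q\geqslant p-1$. In the minimax norm its worst loss is given by (6) for $p\geqslant2$, and asymptotically by (7) for every fixed $p>1$. The theorems of Riesz and Fejér are the case $p=2$. Through the substitution $\cos x$, the upper bounds also apply to algebraic polynomials with the Chebyshev weight.

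The proofs rest on the exact relation $uP_z\in T_{n-1}$. They do not cover general weights, separated frequency bands, or responses which depend non-linearly on the parameters.
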